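\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\logic}{\ensuremath{\mathsf{CTL^*K}\Delta}}
\newcommand{\ctls}{\ensuremath{\mathsf{CTL^*}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\hK}{\widehat{\mathbf{K}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\view}{\mathrm{view}}
\newcommand{\ol}{\mathit{ol}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Good}{\mathrm{Good}}
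\newcommand{\bd}{\mathit{bd}}
\newcommand{\cell}{\mathit{cell}}
\newcommand{\Shape}{\mathit{Shape}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\fin}{{\dashv}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1.}\ }

\title{Satisfiability in Epistemic Temporal Logic\\ with Changing Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic \logic{} of Barri\`ere, Maubert, Murano and Rubin describes agents
with synchronous perfect recall whose power of observation changes over time.
Its model-checking problem is decidable. We determine the exact degree of its
satisfiability problem over arbitrary models: it is complete for
$\Game\Pi^0_3$, that is, equivalent to deciding whether the first player wins
an infinite game with an effective $\Pi^0_3$ winning condition. Hardness needs
only one agent, two observations and knowledge of literals. Hence the set of
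valid formulas cannot be defined in arithmetic with nested fixed points, and
has no effective axiomatisation, even with an $\omega$-rule. Over finite
models, satisfiability is $\Sigma^0_1$-complete. We then prove that
satisfiability over arbitrary models is decidable, for any number of agents,
under three syntactic restrictions: nested changes follow a fixed strict order
on observations, no agent's change occurs under her own knowledge operator, and
the scope of a change mentions only the agent who makes it. Dropping any one of
the three makes the problem undecidable.
\end{abstract}

\section{Introduction}

What an agent knows about a running system depends on what she can see of it,
and this may vary during an execution: sensors break, and access rights are
granted or withdrawn. Barri\`ere, Maubert, Murano and Rubin~\cite{BMMR18,BMMR19}
capture such situations in the logic \logic. It adds to the branching-time
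logic of knowledge an operator $\Delta^o$, after which the agent watches the
system through observation $o$ while remembering all that she saw before. They
show that model checking stays decidable, within the bounds that were then
known for the logic without this operator.

Other questions arise before any system has been built. For instance,
$\A\G\neg\K p\wedge\A\G\,\Delta^o\A\F\K p$ requires that the agent never knows
$p$ as things stand, but that she would come to know it if she were given $o$
at any moment. Does some system meet a requirement of this kind? Which other
requirements follow from it? Can the laws of observation change be derived from
axioms? These are the satisfiability and axiomatisation problems for \logic.
They are left open in~\cite{BMMR18,BMMR19}, and we know of no published bound
for them.

For fixed observations these questions have a long history. With perfect
recall, the logics of knowledge and time of Halpern and Vardi are decidable
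without common knowledge, and validity becomes $\Pi^1_1$-complete when common
knowledge among two agents is added~\cite{HV89}. Complete axiomatisations
without common knowledge are known for linear time~\cite{HMV04} and for
branching time under a bundle semantics~\cite{MW03}. The choice of semantics
matters: Dima obtains undecidability without common knowledge when what agents
see is tied to atomic propositions~\cite{Dima09}. Among the related logics of
hyperproperties, satisfiability is $\Sigma^1_1$-complete for HyperLTL and
$\Sigma^2_1$-complete for HyperCTL$^*$~\cite{FKTZ21}.

We show that observation change leads to a degree different from all of these.
Over arbitrary models, satisfiability for \logic{} is $\Game\Pi^0_3$-complete
and validity is $\Game\Sigma^0_3$-complete (Theorem~\ref{thm:main}). So the
valid formulas have the degree of the $G_{\delta\sigma}$ games studied by
Welch~\cite{Welch15}, which lies beyond every set definable in arithmetic with
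least and greatest fixed points. This holds for a single agent who reasons only
about literals. The reason is that a fact about knowledge now depends on two
times, that of the change and the present one, and that an agent who leaves an
observation and returns to it can relate neighbouring points of this grid. As a
consequence, no effective proof system is sound and complete, even if its rules
may have infinitely many premises. Over finite models, validity is not
recursively enumerable either.

We first give an alternative semantics in which observation relations no longer
appear. It yields a satisfiability game, and with it the upper bound. Next we
prove the lower bound and draw its consequences. We then use the same semantics
to decide satisfiability, over arbitrary models, for the \emph{tame} formulas
(Theorem~\ref{thm:dec}). In these, changes are irreversible, no change of an
agent occurs under her own knowledge operator, and the scope of a change
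mentions no other agent. The fragment contains all formulas without changes, as
well as the security and diagnosability formulas of~\cite{BMMR18}. Finally we
show that none of the three restrictions can be dropped.

\section{The logic \logic}

In this section we recall the logic of~\cite{BMMR18}, directly for a finite
nonempty set $\mathit{Ag}$ of agents, and we state our main result.

\subsection{Notation}

Words are indexed from $0$, and $w_{\le i}$ is the prefix $w_0\ldots w_i$. If
$x$ is a node of depth $n$ in a rooted tree, $x_i$ is its ancestor of depth
$i$, with $x_n=x$. Reductions are computable and many-one.

Let $P\subseteq\N\times\N^\N$ and $e\in\N$. In the associated game, Eloise and
Abelard choose natural numbers in turn, and Eloise, who starts, wins the play
$y$ if $(e,y)\in P$. The set of $e$ for which she has a winning strategy is
written $\Game P$. The class $\Game\Pi^0_3$ consists of the sets $\Game P$ with
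$P$ in the arithmetical class $\Pi^0_3$, and $\Game\Sigma^0_3$ is defined
likewise~\cite{Mos09}. These games are determined~\cite{Davis64}. Hence each of
the two classes consists of the complements of the sets in the other, and both
are contained in $\Delta^1_2$.

\subsection{Syntax}

\begin{definition}[Syntax]
History formulas $\varphi$ and path formulas $\psi$ are given by
\begin{align*}
\varphi&::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\A\psi\mid
  \K_a\varphi\mid\Delta^o_a\varphi,\\
\psi&::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid\X\psi\mid\psi\U\psi,
\end{align*}
where $p$ is an atomic proposition, $a\in\mathit{Ag}$, and $o$ is the name of
an observation.
\end{definition}

We use the usual abbreviations, including $\F$, $\G$, $\E\psi=\neg\A\neg\psi$
and $\hK_a\varphi=\neg\K_a\neg\varphi$. Formulas $\K_a\varphi$ and
$\hK_a\varphi$ are the \emph{knowledge formulas of $a$}. With a single agent we
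omit the index.

\subsection{Semantics}

\begin{definition}[Models]
A model $M=(S,T,V,\{\sim_o\}_{o\in\mathcal O},s^\iota,o^\iota)$ consists of a
set $S$ of states, a left-total transition relation $T$, a valuation $V$, an
equivalence relation $\sim_o$ on $S$ for each $o$ in a finite set $\mathcal O$
of observations, an initial state $s^\iota$, and an initial observation
$o^\iota_a\in\mathcal O$ for each agent $a$.
\end{definition}

A \emph{path} is an infinite sequence of states that follows $T$, and a
\emph{history} is a nonempty finite prefix of a path. As in~\cite{BMMR18}, they
may start in any state.

\head{Records and views}
A \emph{record} $r$ gives each agent a finite sequence
$(o_1,t_1)\ldots(o_k,t_k)$ with $t_1\le\dots\le t_k$. We say that she
\emph{adopts} $o_j$ at time $t_j$. The record $r\cdot(o,t)_a$ is obtained by
appending $(o,t)$ to the sequence of $a$. On entering time $i$, an agent
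\emph{holds} the last observation that she adopted before $i$, or her initial
observation if there is none. The set $\ol_a(r,i)$ contains the observation
that $a$ holds on entering $i$ and those that she adopts at $i$. Her
\emph{view} up to time $n$ is
\[\view_a(r,n)=\{(i,o)\mid i\le n,\ o\in\ol_a(r,i)\}.\]
It contains $(0,o^\iota_a)$, and at least one pair for each time up to $n$. For
such a view $v$ and histories $h,h'$ of length $n+1$, we write $h\approx_vh'$
if $h_i\sim_oh'_i$ for all $(i,o)\in v$.

\begin{definition}[Natural semantics]
Let $h$ be a history of length $n+1$ and $r$ a record with no time after $n$.
Boolean connectives have their usual meaning, and
\[
\begin{array}{lcl}
h,r\models p&\text{if}&p\in V(h_n),\\
h,r\models\A\psi&\text{if}&\pi,n,r\models\psi\text{ for all paths $\pi$ that extend $h$},\\
h,r\models\K_a\varphi&\text{if}&h',r\models\varphi\text{ for all }h'\approx_vh,\text{ where }v=\view_a(r,n),\\
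h,r\models\Delta^o_a\varphi&\text{if}&h,r\cdot(o,n)_a\models\varphi,\\
\pi,n,r\models\varphi&\text{if}&\pi_{\le n},r\models\varphi,\\
\pi,n,r\models\X\psi&\text{if}&\pi,n+1,r\models\psi,\\
\pi,n,r\models\psi\U\psi'&\text{if}&\text{for some }m\ge n,\ \pi,m,r\models\psi'\text{ and }\pi,k,r\models\psi\text{ for }n\le k<m.
\end{array}
\]
We write $M\models\Phi$ if $s^\iota,\emptyset\models\Phi$, where $\emptyset$ is
the empty record.
\end{definition}

\begin{example}[Glances]\label{ex:glance}
Suppose that an agent holds observation $\alpha$. Applying
$\Delta^\beta\Delta^\alpha$ at time $t$ adds only the pair $(t,\beta)$ to her
later views. We call this a \emph{glance} at time $t$. If instead we apply
$\Delta^\beta$ at time $t$ and $\Delta^\alpha$ at time $t+1$, we add
$(t,\beta)$ and $(t+1,\beta)$. Every history that she considers possible after
this excursion is therefore possible after a glance at $t$, and also after a
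glance at $t+1$.
\end{example}

\subsection{Satisfiability problem}

A formula $\Phi$ is \emph{satisfiable} if $M\models\Phi$ for some model $M$
whose observations include those of $\Phi$. It is \emph{valid} if $\neg\Phi$ is
not satisfiable. Since a relation can be duplicated under a new name, we may
assume when convenient that the initial observations are \emph{fresh}: pairwise
distinct, and absent from $\Phi$.

\begin{theorem}\label{thm:main}
For every finite nonempty set of agents, satisfiability for \logic{} is
$\Game\Pi^0_3$-complete, and validity is $\Game\Sigma^0_3$-complete. Hardness
holds for formulas with one agent and two observations, in which $\K$ is
applied only to literals and changes are nested at most three deep.
\end{theorem}

The proof occupies Sections~\ref{sec:alt} to~\ref{sec:lower}. It also applies
if the set $\mathcal O$ is fixed in advance and has at least two elements.

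\section{Alternative semantics}\label{sec:alt}

We describe a model by labelled trees, without observation relations. The idea
of replacing models by consistent sets of formulas with witnesses is
classical~\cite{HMV04,GKWZ03}. Here we must also account for the unboundedly
many views that share the same few relations.

Fix a formula $\Phi$ and initial observations $o^\iota$. We put $\Phi$ in
negation normal form, using $\vee$, $\E$, $\hK_a$ and the dual of $\U$; the
operators $\X$ and $\Delta^o_a$ are self-dual. Let $\Sub$ be the set of history
subformulas of $\Phi$, where different occurrences count as different
subformulas.

\begin{definition}[Claims and labels]
A \emph{claim at time $n$} is a pair $(\chi,r)$, where $\chi\in\Sub$ and $r$ is
a record obtained by giving nondecreasing times, all at most $n$, to the change
operators strictly above $\chi$, from the outermost inwards. A \emph{label at
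time $n$} consists of a valuation of the propositions of $\Phi$ and a set of
claims at time $n$, such that:
\begin{itemize}
\item[(L1)] every claimed literal is true in the valuation;
\item[(L2)] with $(\chi\wedge\chi',r)$ the label contains both $(\chi,r)$ and
  $(\chi',r)$, and with $(\chi\vee\chi',r)$ it contains one of them;
\item[(L3)] with $(\Delta^o_a\chi,r)$ it contains $(\chi,r\cdot(o,n)_a)$;
\item[(L4)] with $(\K_a\chi,r)$ it contains $(\chi,r)$.
\end{itemize}
\end{definition}

There are finitely many labels at each time. In a model, the \emph{true label}
of a history $h$ consists of the valuation of its last state and all claims
$(\chi,r)$ such that $h,r\models\chi$.

Let $\rho$ be an infinite sequence of labels, one for each time. We define
$\rho,n,r\models\psi$ as in linear temporal logic, where a maximal history
subformula $\chi$ of $\psi$ counts as true at time $m$ if $(\chi,r)\in\rho_m$.
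A \emph{coherent tree} is a tree without leaves, whose nodes of depth $n$ carry
labels at time $n$, and which satisfies the following \emph{path conditions}.
If a node of depth $n$ claims $(\A\psi,r)$, then $\rho,n,r\models\psi$ for the
label sequence $\rho$ of every branch through that node. If it claims
$(\E\psi,r)$, the same holds for some branch through it.

Let $v$ be a view up to time $n$. Two label sequences of length $n+1$
\emph{agree on $v$} if, at each time $m\le n$, they contain the same claims
$(\K_b\chi,r)$ with $\view_b(r,m)\subseteq v$. Two nodes agree on $v$ if the
label sequences that lead to them do.

\begin{definition}[Witness forests]
A \emph{witness forest} is a set of coherent trees such that some root claims
$(\Phi,\emptyset)$, and such that whenever a node $x$ of depth $n$ claims
$(\hK_a\chi,r)$, some node of depth $n$ in the forest claims $(\chi,r)$ and
agrees with $x$ on $\view_a(r,n)$.
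\end{definition}

The next theorem says that inclusion is the only way in which views can be
forced to interact. Its proof is in Appendix~\ref{app:forest}.

\begin{theorem}\label{thm:forest}
$\Phi$ has a model with initial observations $o^\iota$ if and only if it has a
witness forest. If the trees of this forest are finitely branching, the model
can be taken countable.
\end{theorem}

\section{A satisfiability game}\label{sec:upper}

In this section we prove the upper bound.

\begin{proposition}\label{prop:upper}
Satisfiability for \logic{} is in $\Game\Pi^0_3$. Every formula that has a
model has a countable one with the same initial observations.
\end{proposition}

Satisfiability of \ctls{} can be characterised by games with $\omega$-regular
winning conditions~\cite{FLL13}. In our game, infinitely many claims must be
checked along a single play.

\head{The game}
Fix $\Phi$ and $o^\iota$. A position is a sequence $w=\lambda_0\ldots\lambda_n$
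of labels. Eloise begins with a label $\lambda_0$ that claims
$(\Phi,\emptyset)$. In each round Abelard chooses between two kinds of move.
\begin{itemize}
\item \emph{Step.} He either names a claim $(\E\psi,r)\in\lambda_n$ or names
  nothing. Eloise then appends a label $\lambda_{n+1}$.
\item \emph{Jump.} He selects a claim $(\hK_a\chi,r)\in\lambda_n$. Eloise
  answers with a position $w'$ of length $n+1$ that agrees with $w$ on
  $\view_a(r,n)$ and whose last label claims $(\chi,r)$. Abelard picks a
  nonempty prefix of $w'$ as the new position.
\end{itemize}
Eloise loses if she cannot answer. She wins every play with infinitely many
jumps. In any other infinite play the positions converge to a sequence $\rho$,
and she wins if:
\begin{itemize}
\item[(W1)] $\rho,m,r\models\psi$ for all $m$ and all $(\A\psi,r)\in\rho_m$; and
\item[(W2)] $\rho,m,r\models\psi$ whenever Abelard names $(\E\psi,r)$ at a
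  position of length $m+1$ and never jumps or names a claim afterwards.
\end{itemize}

\begin{lemma}\label{lem:game}
If $\Phi$ has a witness forest, Eloise has a winning strategy. If she has a
winning strategy, $\Phi$ has a witness forest of finitely branching trees.
\end{lemma}

\begin{proof}
Given a forest, Eloise keeps a node whose label sequence is the current
position, and a branch through that node. When Abelard names $(\E\psi,r)$, she
switches to a branch that witnesses this claim. In every step she moves one
node down her branch. She answers a jump with the witness given by the forest,
moves to the ancestor that Abelard picks, and takes any branch through it. If
there are finitely many jumps, $\rho$ labels a branch of a coherent tree, which
gives (W1). In the situation of (W2) she follows the witnessing branch forever.

Conversely, fix a winning strategy. We build one tree for each finite play that
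follows it and ends with Eloise's first move or with her answer to a jump. Let
$w'$ be the position that she has just given. The tree has a finite spine
labelled by $w'$. Below the spine node of depth $m$ we attach the tree of all
finite sequences of steps that Abelard can make from the prefix $w'_{\le m}$,
labelled by Eloise's answers. The result is finitely branching, and each node
corresponds to a finite play that follows the strategy and reaches the label
sequence of that node. Each branch corresponds to an infinite play with
finitely many jumps, so claims $\A\psi$ are respected by (W1). A claim $\E\psi$
is witnessed, by (W2), on the branch where Abelard names it and then only makes
steps that name nothing. A claim $\hK_a\chi$ is witnessed by the end of the
spine in the tree built for the corresponding jump.
\end{proof}

\head{Complexity analysis}
Code moves by numbers. Legality is decidable, and we let the first player who
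moves illegally lose. For a round $k$, let $\rho^k$ extend the position at that
round by the labels given in the following steps, up to the next jump; if there
is such a jump, pad with labels that claim nothing. This sequence is computable
from $k$ and the play. On legal plays, the winning condition is a conjunction
of implications, indexed by rounds, times and claims. The premise of each is
$\Pi^0_1$: it asks that no jump occurs after round $k$, for (W2) also that no
further claim is named, and otherwise it is decidable. The conclusion is a
linear temporal property of $\rho^k$. Such a property is effectively recognised
by a deterministic Muller automaton~\cite{VW94,McN66}, and so it is a Boolean
combination of $\Sigma^0_2$ predicates. The whole winning condition is thus
$\Pi^0_3$, uniformly in $\Phi$.

We take $o^\iota$ fresh. If $\mathcal O$ is fixed in advance, we let Eloise
choose $o^\iota$ in her first move. Proposition~\ref{prop:upper} now follows
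from Theorem~\ref{thm:forest} and Lemma~\ref{lem:game}.

\section{Simulating games with observation change}\label{sec:lower}

In this section we prove the lower bound of Theorem~\ref{thm:main}.

\subsection{Flashing machines}

A \emph{flashing machine} is a Turing machine with one tape, whose cells are
numbered $1,2,\ldots$ It starts in state $q_0$ on cell $1$ of a blank tape,
never stops, and never leaves the tape. Each state belongs to Eloise or to
Abelard. At each step the owner of the current state chooses a bit, and the
transition is a function of the state, the scanned symbol and this bit. Some
states are \emph{flashing}. Eloise wins a play if each cell is scanned in a
flashing state only finitely often.

\begin{lemma}\label{lem:machine}
Every set in $\Game\Pi^0_3$ reduces to the problem of whether Eloise has a
winning strategy on a given flashing machine.
\end{lemma}

\begin{proof}
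Let $P$ be $\Pi^0_3$ and $e\in\N$. Let the players spell a move $k$ as the word
$0^k1$, so that a play becomes a sequence $y$ of bits. Eloise wins $y$ if it
spells an infinite sequence $x$ with $(e,x)\in P$, or if Abelard never finishes
one of his moves. The winner of the game is unchanged, and the new condition is
$\Pi^0_3$ in $(e,y)$. By the normal form for $\Sigma^0_2$ predicates, there is
a decidable $R$ such that the condition reads: for every $i\ge1$, only finitely
many $n$ satisfy $R(e,i,y_{\le n})$.

The machine for $e$ asks the appropriate player for each bit of $y$ and stores
it. After receiving $y_n$, it flashes once on each cell $i\le n$ such that
$R(e,i,y_{\le n})$. The bits chosen during these computations have no effect.
Cell $i$ is flashed infinitely often exactly when $R(e,i,y_{\le n})$ holds for
infinitely many $n$.
\end{proof}

\subsection{The formula}

Fix a flashing machine $\mathcal N$ with blank symbol $\sqcup$. A \emph{cell
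letter} is a tape symbol $\gamma$, or a \emph{head letter}
$(\gamma,q,\epsilon)$ that also gives the state and the bit chosen in it. There
are two \emph{border letters}, $\#$ and $\fin$; the second is needed only in
Section~\ref{sec:cons}. A \emph{row} consists of a letter $\#$ and the maximal
sequence of cell letters that follows it. The \emph{column} of a position in a
row is its distance from that $\#$.

We encode a play by a sequence of rows. Row $j$, for $j\ge0$, describes cells
$1$ to $j+2$ after $j$ steps, so it ends in $\sqcup$. If $x,y,z$ are
consecutive letters and $y$ is a cell letter, they determine the letter in the
column of $y$ in the next row, except for the bit if it is a head letter. We
treat letters as propositions, and let $\Next(x,y,z)$ be the disjunction of the
one or two possible letters. Let $\bd=\#\vee\fin$ and $\cell=\neg\bd$, and let
$\mathit{flash}$ be the disjunction of the head letters with a flashing state.

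Let $\Shape$ be a \ctls{} formula that states the following about all paths
from the initial state.
\begin{itemize}
\item Exactly one letter holds at each time. For $i\in\{0,1\}$, proposition
  $e_i$ holds exactly at the times of parity $i$.
\item The first row is $\#\,(\sqcup,q_0,\epsilon)\,\sqcup$ for some $\epsilon$.
  Borders occur infinitely often, every row ends in $\sqcup$, and $\fin$ is
  always followed by $\fin$.
\item A state that has a successor with letter $(\gamma,q,\epsilon)$, where $q$
  belongs to Abelard, also has one with letter $(\gamma,q,1-\epsilon)$.
\end{itemize}

We want a glance at time $t$ to select the later positions in the column of
$t$. Write $\nabla$ for $\Delta^\beta\Delta^\alpha$, take two new propositions
$p_0,p_1$, and let $c_i=\hK p_i$. For $i\in\{0,1\}$, let $\theta_i$ be the
conjunction of the following formulas, with one instance of~\eqref{f5} for all
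letters $x,z$ and every cell letter $y$.
\begin{align}
&\#\to\nabla\A\X\G(c_i\leftrightarrow\#)\label{f1}\\
&\nabla\A\G\bigl(c_i\to\X(\neg c_i\U\bd)\bigr)\label{f2}\\
&\Delta^\beta\A\X\Bigl(\cell\to\Delta^\alpha\A\G\bigl(\#\to
  (\X\cell)\U(c_i\wedge\X(\cell\wedge c_{1-i}))\bigr)\Bigr)\label{f3}\\
&\nabla\A\Bigl(\X\#\to\X\bigl(\neg c_i\U(c_i\wedge\X\cell\wedge\X\X\bd)\bigr)\Bigr)\label{f4}\\
&x\to\A\X\Bigl(y\to\nabla\A\bigl(\X z\to\cell\U(\fin\vee(\#\wedge\eta))\bigr)\Bigr)\label{f5}
\end{align}
In~\eqref{f5}, $\eta$ stands for
$\neg c_{1-i}\U(c_{1-i}\wedge\Next(x,y,z))$. Finally, let
\begin{align*}
\Theta&=\Shape\wedge\bigwedge_{i=0,1}\A\G(e_i\to\theta_i),\\
\Phi_{\mathcal N}&=\Delta^\alpha\Bigl(\Theta\wedge\A\G\neg\fin\wedge
 \bigwedge_{i=0,1}\A\G\bigl(e_i\to\nabla\A\F\G(c_i\to\neg\mathit{flash})\bigr)\Bigr).
\end{align*}

\subsection{Correctness}

For a path $\pi$ from the initial state and $t\le n$, let $C(t,n)$ mean that
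$c_{t\bmod2}$ holds at $\pi_{\le n}$ with the record
$(\alpha,0)(\beta,t)(\alpha,t)$ of a glance at time $t$.

\begin{lemma}\label{lem:grid}
Let $M\models\Delta^\alpha\Theta$ and let $\pi$ be a path from $s^\iota$. If
$t$ lies in a row of $\pi$, then every later row contains exactly one position
$n$ such that $C(t,n)$, and $n$ is in the column of $t$. Moreover, the rows of
$\pi$ encode a play of $\mathcal N$ or an initial part of one.
\end{lemma}

\begin{proof}
We prove the first statement by induction on the column. For column $0$ it
is~\eqref{f1}. Suppose that it holds for $t$, and that $t+1$ is in the same
row. Let $i=t\bmod2$. By~\eqref{f3}, each later row contains positions $n$ and
$n+1$ at which $c_i$ and $c_{1-i}$ hold, respectively, with the record
$(\alpha,0)(\beta,t)(\alpha,t+1)$. As in Example~\ref{ex:glance}, the views
given by this record include those of the glances at $t$ and at $t+1$. Hence
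$C(t,n)$ and $C(t+1,n+1)$. By induction $n$ is in the column of $t$, so $n+1$
is in the column of $t+1$. By~\eqref{f2} at time $t+1$, no other position $n'$
of that row satisfies $C(t+1,n')$.

Now~\eqref{f4}, applied at the last position of a row, shows that the next row,
if there is one, has exactly one more cell. This cell is blank by $\Shape$, and
all the others are correct by~\eqref{f5}. The first row is correct by $\Shape$.
\end{proof}

\begin{lemma}\label{lem:red}
$\Phi_{\mathcal N}$ is satisfiable if and only if Eloise has a winning strategy
on $\mathcal N$.
\end{lemma}

\begin{proof}
Let $M\models\Phi_{\mathcal N}$. By Lemma~\ref{lem:grid} every path from
$s^\iota$ encodes a play, and by the last conjunct of $\Phi_{\mathcal N}$ each
of its columns contains finitely many flashing letters. So Eloise wins that
play. Her strategy maintains a history from $s^\iota$ that encodes the play so
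far and stops just before the current head letter. All successors of this
history carry the same head letter, up to its bit. If the machine state is
hers, she moves to any successor and plays its bit. Otherwise $\Shape$ provides
a successor with the bit that Abelard chooses. She then extends the history
arbitrarily until just before the next head letter. The histories converge to a
path, so the strategy is winning.

Conversely, fix a winning strategy. Let $D$ be the tree of nonempty finite
prefixes of the encodings of the plays that follow it. Its branches are exactly
these encodings. Label each node with its last letter and with the parity of
its depth. The root is the initial state, and $\alpha$ is the initial
observation.

For each node $y\in D$ of depth $n$, and each $t<n$ such that $y_t$ and $y$ are
in the same column, add a new chain $u_0\to\dots\to u_n$ that leads to a common
sink with a self-loop. Call it the chain of $(y,t)$. The only proposition on it
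is $p_{t\bmod2}$, which holds at $u_n$ alone. Propositions $p_0,p_1$ hold
nowhere outside the chains. Let $\sim_\alpha$ and $\sim_\beta$ be the least
equivalence relations such that, for each chain and all $m\le n$,
\[u_m\sim_\alpha y_m,\qquad\text{and}\qquad u_m\sim_\beta y_m\ \text{ if }|m-t|\le1 .\]
No class contains two nodes of $D$, and the sink is alone in its classes.

Consider a node $y$ of depth $n$ and a glance at time $t\le n$. A history that
is equivalent to that of $y$ and ends in $p_{t\bmod2}$ must be the whole chain
of some $(y,t')$, by the definition of $\sim_\alpha$. The glance forces
$|t-t'|\le1$, and the proposition forces $t'\equiv t\pmod2$, so $t'=t$.
Therefore, on every branch,
\begin{equation}\label{eq:col}
C(t,n)\quad\text{if and only if}\quad n>t\text{ and $n$ is in the column of $t$.}
\end{equation}
This gives \eqref{f1}, \eqref{f2}, \eqref{f4} and~\eqref{f5}. Since the
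strategy is winning, it also gives the last conjunct of $\Phi_{\mathcal N}$.
For~\eqref{f3}, let $t$ and $t+1$ be in one row, and let $y$ and $y'$ be the
nodes of the branch in their columns in a later row. The chains of $(y,t)$ and
$(y',t+1)$ are both $\beta$-equivalent to the branch at times $t$ and $t+1$, so
they witness $c_i$ at $y$ and $c_{1-i}$ at $y'$. Finally, $\Shape$ and
$\A\G\neg\fin$ hold by construction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For satisfiability, combine Proposition~\ref{prop:upper} with
Lemmas~\ref{lem:machine} and~\ref{lem:red}. The formula $\Phi_{\mathcal N}$ has
the announced form, and further agents or observations play no role in it. The
result for validity follows by complementation.
\end{proof}

\section{Axiomatisability and finite models}\label{sec:cons}

We now turn to proof systems. Call a system \emph{arithmetical} if its rule
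instances are coded by numbers in such a way that the set of instances, and the
relations ``is the conclusion of'' and ``is a premise of'', are arithmetical.
An instance may have no premises or infinitely many, so this covers effective
systems with an $\omega$-rule.

\begin{corollary}
The set of valid formulas of \logic{} is not definable in first-order
arithmetic extended with nested least and greatest fixed points of positive
formulas. In particular, no arithmetical proof system is sound and complete for
\logic.
\end{corollary}

\begin{proof}
Every set definable with fixed points is of the form $\Game P$, with $P$ a
Boolean combination of $\Sigma^0_2$ sets~\cite{Bra03}. So it is in
$\Game\Sigma^0_3$. The definable sets are closed under complement and under
computable preimages. If validity were definable, then by
Theorem~\ref{thm:main} the class $\Game\Sigma^0_3$ would be closed under
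complement. But this class has a universal set, obtained from a universal
$\Sigma^0_3$ predicate, so diagonalisation gives a contradiction. The theorems
of an arithmetical proof system form the least fixed point of a positive
formula, which proves the second statement.
\end{proof}

Model checking concerns finite models, and one may ask for satisfiability over
these alone.

\begin{theorem}\label{thm:fin}
Satisfiability for \logic{} over finite models is $\Sigma^0_1$-complete,
already with one agent and two observations. Hence validity over finite models
is not recursively enumerable.
\end{theorem}

\begin{proof}
Membership follows from the decidability of model checking~\cite{BMMR18}. For
hardness, take a deterministic Turing machine that idles forever once it
reaches its halting state. View it as a flashing machine in which Eloise owns
all states and the bits have no effect. Let $\mathit{halt}$ be the disjunction
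of the head letters with the halting state, and consider
$\Delta^\alpha(\Theta\wedge\A\F\mathit{halt})$. If this formula has a model,
the machine halts by Lemma~\ref{lem:grid}.

If the machine halts, we repeat the construction of Lemma~\ref{lem:red}. For
$D$ we take a single path that spells the rows up to the first halting
configuration and then enters a cycle of two states with letter $\fin$, one for
each parity. These two states lie in no column, so there are finitely many
chains. Equivalence~\eqref{eq:col} holds as before, and
\eqref{f3}--\eqref{f5} demand nothing beyond the last row. This finite model
satisfies the formula.
\end{proof}

\section{A decidable fragment}\label{sec:dec}

The lower bound relies on an agent who returns to an observation that she had
left. In this section we exclude this and two other ways of relating different
changes.

\begin{definition}[Tame formulas]
A formula is \emph{tame} if:
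\begin{itemize}
\item[(T1)] its observations can be linearly ordered so that $o<o'$ whenever a
  change to $o'$ occurs in the scope of a change to $o$;
\item[(T2)] for each agent $a$, no $\Delta^o_a$ occurs in the scope of $\K_a$;
\item[(T3)] in the scope of $\Delta^o_a$, all knowledge and change operators
  have index $a$.
\end{itemize}
\end{definition}

Knowledge and temporal operators can still be nested to any depth. For example,
$\K_b\A\G\,\Delta^{o_1}_a\E\F\,\Delta^{o_2}_a\K_a\A\F\K_ap$ is tame when
$a\ne b$ and $o_1\ne o_2$.

\begin{theorem}\label{thm:dec}
Satisfiability over arbitrary models is decidable for tame formulas.
\end{theorem}

There are two difficulties. Labels range over an infinite alphabet, and the
trees of a witness forest depend on each other in cycles. We deal with both in
monadic second-order logic (MSO) on finitely labelled trees with domain $\N^*$,
which is decidable~\cite{Rabin69}. This logic can express path conditions, and
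regular properties of the word that leads to a node. All constructions below
are effective.

\subsection{Requests and channels}

Fix a tame formula $\Phi$ in negation normal form. Take fresh initial
observations, and place them below those of $\Phi$ in the order. For
$\chi\in\Sub$, let $O(\chi)$ be the set of observations of the change operators
strictly above $\chi$. By (T3) these operators belong to a single agent, who
\emph{owns} $\chi$ and the claims on it. If $O(\chi)=\emptyset$, they are
\emph{unowned}. A knowledge formula of $a$ is unowned or owned by $a$. By (T1),
the record in a claim on $\chi$ amounts to a nondecreasing map
$r:O(\chi)\to\N$. All records in this section are nondecreasing partial maps of
this kind.

\begin{lemma}\label{lem:views}
Let $(\K_b\chi,r')$ be a claim at time $m\le n$, and let $r$ be a record of
agent $a$ with $\view_b(r',m)\subseteq\view_a(r,n)$. Then $b=a$, and $r'$ is
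the restriction of $r$ to $O(\chi)$. Moreover, for all $t<m$, the same
observation is held on entering $t+1$ under $r$ and under $r'$.
\end{lemma}

\begin{proof}
The first view contains $(0,o^\iota_b)$, so $b=a$ by freshness. The observation
held on entering $t$ is the least element of $\ol_a(r,t)$, and all others are
adopted at $t$. If $r'$ adopts $o$ at $t$, then $\ol_a(r,t)$ contains $o$ and a
smaller observation, so $r$ adopts $o$ at $t$ too. Finally, let $o$ and $o'$ be
held on entering $t+1\le m$ under $r$ and $r'$. Then $o'$ belongs to both
$\ol_a(r,t)$ and $\ol_a(r,t+1)$. As $o$ is the maximum of the first set and the
minimum of the second, $o=o'$.
\end{proof}

\head{Requests}
Let $x$ be a node of depth $n$, and $r$ a record of $a$ with no time after $n$.
The \emph{trace} $\tr_a(x,r)$ is the word $(B_0,Z_0)\ldots(B_n,Z_n)$, where
$B_m=r^{-1}(m)$ and
\[Z_m=\{\K_a\chi\mid x_m\text{ claims some }(\K_a\chi,r')\text{ with }
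  \view_a(r',m)\subseteq\view_a(r,n)\}.\]
Traces are words over a finite alphabet. By Lemma~\ref{lem:views}, the record
$r'$ is determined by $\chi$ and $r$. So two nodes agree on $\view_a(r,n)$
exactly when they have the same trace for $r$. Note also that the inclusion of
views in the definition of $Z_m$ can be checked by a finite automaton that
reads $B_0\ldots B_m$.

A \emph{request} is a pair $(\hK_a\chi,w)$, where $w$ is a trace. A claim
$(\hK_a\chi,r)$ at a node $x$ \emph{issues} the request
$(\hK_a\chi,\tr_a(x,r))$. A claim $(\chi,r)$ at a node $x'$ \emph{serves} the
request $(\hK_a\chi,\tr_a(x',r))$. Thus a set of coherent trees in which some
root claims $(\Phi,\emptyset)$ is a witness forest exactly when it serves all
the requests that it issues.

\head{Channels}
Let $\Gamma\subseteq\Sub$ be closed under subformulas. A \emph{$\Gamma$-tree}
is a coherent tree with domain $\N^*$ that claims only formulas of $\Gamma$.
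Let $\Gamma^a$ consist of the knowledge formulas of $a$ in $\Gamma$ and their
subformulas. A \emph{channel} is a triple $(a,\Gamma,B)$, where
$\Gamma=\Gamma^a\ne\emptyset$ and $B$ is a set of observations of $\Phi$. In a
$\Gamma$-tree, a claim $(\hK_a\chi,r)$ issues its request \emph{on} the channel
$(a,\Gamma^a,O(\chi))$.

There are finitely many channels, and we compare them by the pair
$(|\Gamma|,|B|)$, lexicographically. If $(a,\Gamma,B)$ is a channel, then
$\Gamma$ contains no change operator of $a$, by (T2). Also
$\Gamma^b\subsetneq\Gamma$ for $b\ne a$, since the outermost formulas of
$\Gamma$ are knowledge formulas of $a$.

A \emph{true $\Gamma$-tree} is obtained by unfolding a countable model from
some state, repeating successors so that the domain is $\N^*$, and restricting
the true labels to $\Gamma$. A request is \emph{true on} $(a,\Gamma,B)$ if some
true $\Gamma$-tree issues it on this channel. Since $\Gamma^b$ contains all the
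knowledge formulas of $b$ in $\Gamma$, every request issued by a true
$\Gamma$-tree is true on its channel.

A set of requests is \emph{regular} if, for each formula, the corresponding set
of traces is regular. The following proposition is the core of the proof. In
it, a request issued on a channel $c$ is called \emph{good} if it belongs to
$\Good(c)$.

\begin{proposition}\label{prop:good}
For each channel $c=(a,\Gamma,B)$ one can compute a regular set $\Good(c)$ of
requests such that:
\begin{itemize}
\item[(i)] every request in $\Good(c)$ is served in a $\Gamma$-tree that issues
  only good requests;
\item[(ii)] every request that is true on $c$ belongs to $\Good(c)$.
\end{itemize}
\end{proposition}

\subsection{Computing the good requests}

The valuations and unowned claims of a tree form a finite labelling. Our first
lemma eliminates the claims owned by one agent.

\begin{lemma}\label{lem:host}
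Let $\Gamma$ be closed under subformulas, let $b$ be an agent, and suppose that
regular sets $\Good(c)$ are given for all channels $c=(b,\Gamma^b,B)$. The
following property of a tree labelled with valuations and unowned claims is
definable in MSO: one can add claims owned by $b$, on formulas of $\Gamma$, so
that the unowned claims $\Delta^o_b\chi$ satisfy \textup{(L3)}, and the added
claims satisfy \textup{(L1)--(L4)} and the path conditions and issue only good
requests.
\end{lemma}

\begin{proof}
The \emph{schedule} of a claim $(\chi,r)$ at time $n$ is the sequence
$\sigma=(t_1,o_1)\ldots(t_k,o_k)$, where $t_1<\dots<t_k$ are the times
\emph{strictly before} $n$ at which $r$ adopts an observation, and $o_j$ is the
largest one adopted at $t_j$. We can recover $r$ from $\chi$, $\sigma$ and $n$:
an observation $o\in O(\chi)$ is adopted at the first $t_j$ such that
$o\le o_j$, and at $n$ if there is none. So the claims owned by $b$ with
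schedule $\sigma$ are described by a finite labelling $L_\sigma$. It assigns to
each node of depth greater than $t_k$ (to each node, if $k=0$) a set of
formulas $\chi\in\Gamma$ owned by $b$ with $o_1,\dots,o_k\in O(\chi)$.

Consider a claim on $\chi$ with schedule $\sigma$, at a node $x$ of depth $n$.
The conditions on it involve other claims as follows.
\begin{itemize}
\item (L1)--(L4) concern only $L_\sigma(x)$ and the valuation at $x$.
\item If its record adopts nothing at time $n$, its path condition concerns
  only $L_\sigma$ at $x$ and below. Otherwise it concerns $L_\sigma(x)$, and
  $L_{\sigma(n,o)}$ strictly below $x$, where $o=\max O(\chi)$.
\item By Lemma~\ref{lem:views}, a claim at $x_m$ that contributes to the trace
  of its request is unowned, or has as schedule the part of $\sigma$ before
  time $m$.
\end{itemize}
Thus, once the labellings for $\sigma$ and its prefixes are fixed, the
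labellings below $x$ for $\sigma(n,o)$ and its extensions can be chosen
independently for each pair $(x,o)$.

For $o_1<\dots<o_k$ we define a formula
$\mathit{Ext}_{o_1\ldots o_k}(y_1,\dots,y_k,L_0,\dots,L_k)$. Here
$y_1,\dots,y_k$ are nodes on one branch, whose depths are the times $t_j$, and
$L_j$ is the labelling for the first $j$ entries of the schedule. The formula
says that at every node $x$ strictly below $y_k$ (at every node, if $k=0$):
\begin{enumerate}
\item the claims of $L_k(x)$ satisfy (L1)--(L4), and their requests, computed
  from $L_0,\dots,L_k$ and the unowned claims, are good;
\item those that adopt nothing at the depth of $x$ satisfy their path
  conditions in $L_k$;
\item for each $o>o_k$ (each observation $o$ of $\Phi$, if $k=0$) there is a
  labelling $L_{k+1}$ such that the claims of $L_k(x)$ with $\max O(\chi)=o$
  satisfy their path conditions, read in $L_k$ at $x$ and in $L_{k+1}$ below
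  $x$, and such that
  $\mathit{Ext}_{o_1\ldots o_ko}(y_1,\dots,y_k,x,L_0,\dots,L_{k+1})$ holds.
\end{enumerate}
The recursion ends because observations increase, and it produces an MSO
formula. The required sentence says that some $L_0$ satisfies
$\mathit{Ext}(L_0)$ and contains $\chi$ wherever an unowned formula
$\Delta^o_b\chi$ is claimed. Any suitable set of added claims provides
witnesses for its quantifiers. Conversely, given witnesses, we define
$L_\sigma(x)$ by the witness chosen for $o_1,\dots,o_k$ and the ancestors of
$x$ at depths $t_1,\dots,t_k$. By the three items above, all conditions hold.
\end{proof}

Our second lemma deals with cyclic dependencies. It is an application of tree
automata, and we prove it in Appendix~\ref{app:fix}.

\begin{lemma}\label{lem:fix}
Let $\Lambda$ and $J$ be finite sets. Let $\mathcal L$ be an MSO-definable
class of trees with domain $\N^*$, in which each node $y$ carries a letter of
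$\Lambda$ and a set $I(y)\subseteq J$, and exactly one node $z$ is marked with
an element $j(z)\in J$. Let $w(y)$ be the word of letters from the root to $y$.
Call $W\subseteq J\times\Lambda^+$ \emph{self-supporting} if for each
$(j,w)\in W$ there is a tree in $\mathcal L$ such that $(j(z),w(z))=(j,w)$, and
$(i,w(y))\in W$ for all nodes $y$ and all $i\in I(y)$. Then there is a greatest
self-supporting set, and it is effectively regular.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:good}]
Let $c=(a,\Gamma,B)$, and assume the result for all smaller channels. A
\emph{server} is a $\Gamma$-tree with a distinguished claim $(\chi,r)$ at a
node $z$, where $\hK_a\chi\in\Gamma$ and $O(\chi)=B$, that satisfies the
following condition.
\begin{quote}
$(*)$\quad For every claim owned by $a$, at a node $y$, its record $r'$ is a
restriction of $r$, and $y_t=z_t$ for each time $t$ of $r'$.
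\end{quote}
A server issues requests on $c$ itself, on channels $(a,\Gamma,B')$ with
$B'\subsetneq B$, and on channels $(b,\Gamma^b,B')$ with $b\ne a$. All of these
except $c$ are smaller than $c$.

Write the set $r^{-1}(m)$ at the node $z_m$, for each $m$. For a node $y$, let
$r_y$ be the part of $r$ that is written on the path to $y$. By $(*)$, the
record of a claim at $y$ owned by $a$ is a restriction of $r_y$, so it is
determined by the formula. Hence these marks, the valuations, and the claims
that are unowned or owned by $a$ form a finite labelling. The conditions on
these claims, and the goodness of their requests on smaller channels, are
expressible in MSO, apart from (L3). Since $\Gamma$ contains no change operator
of $a$, condition (L3) and all remaining claims are covered by
Lemma~\ref{lem:host}, applied to each $b\ne a$. Claims owned by different
agents do not constrain each other.

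Give each node $y$ the last letter of $\tr_a(y,r_y)$, so that
$w(y)=\tr_a(y,r_y)$. Let $I(y)$ be the set of formulas $\hK_a\chi'$ claimed at
$y$ with $O(\chi')=B$, and mark $z$ with $\hK_a\chi$. The server then serves
$(j(z),w(z))$, and its requests on $c$ are the pairs $(i,w(y))$ with
$i\in I(y)$. Let $\mathcal L$ be the class of trees obtained in this way from
servers whose requests on smaller channels are good. By the previous paragraph
it is MSO-definable. We let $\Good(c)$ be the set given by
Lemma~\ref{lem:fix}. Property (i) is immediate.

For (ii) it is enough to show that the requests true on $c$ form a
self-supporting set. Such a request comes from a history $h$ of length $n+1$ in
a countable model, with $h,r\models\hK_a\chi$. Let $v=\view_a(r,n)$, and choose
$h'\approx_vh$ with $h',r\models\chi$. Take a true $\Gamma$-tree from the first
state of $h'$, and a node $z$ that represents $h'$. The true labels along $h$
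and $h'$ agree on $v$, so the claim $(\chi,r)$ at $z$ serves the request.

Now delete the claims that violate $(*)$. The tree remains coherent. Indeed, a
claim owned by $a$ refers only to claims with the same record, at its own node
or below, and no other claim refers to one owned by $a$. By
Lemma~\ref{lem:views}, no deleted claim contributes to $\tr_a(z,r)$ or to the
trace of a remaining request. So we obtain a server for the given request that
issues only true requests. Those on smaller channels are good by induction, as
required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
We claim that $\Phi$ is satisfiable if and only if some $\Sub$-tree claims
$(\Phi,\emptyset)$ at its root and issues only good requests. If $\Phi$ is
satisfiable, it has a countable model by Proposition~\ref{prop:upper}, and a
true $\Sub$-tree from the initial state qualifies by
Proposition~\ref{prop:good}(ii). Conversely, such a tree and all the trees
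given by Proposition~\ref{prop:good}(i) form a witness forest, so
Theorem~\ref{thm:forest} gives a model.

The conditions on the unowned claims, apart from (L3), are directly expressible
in MSO. Lemma~\ref{lem:host}, applied to every agent, covers the rest. So the
existence of such a tree is an MSO sentence, and it can be
decided~\cite{Rabin69}.
\end{proof}

\section{Relaxing the restrictions}

In this section we show that each of the three conditions is needed.

\begin{theorem}\label{thm:tight}
For each of \textup{(T1)}, \textup{(T2)} and \textup{(T3)}, satisfiability is
undecidable for the formulas that meet the other two. Without \textup{(T1)} it
is $\Game\Pi^0_3$-complete with one agent, and without \textup{(T3)} it is
$\Game\Pi^0_3$-complete with two agents.
\end{theorem}

\begin{proof}
\emph{Without} (T1). The formulas $\Phi_{\mathcal N}$ satisfy (T2) and (T3).

\medskip
\emph{Without} (T3). Take two agents $a,b$ and one proposition $p$. In
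$\Phi_{\mathcal N}$, delete the leading $\Delta^\alpha$, replace $\nabla$ by
$\Delta^\alpha_a$, and replace both $c_0$ and $c_1$ by $\hK_ap$.
Replace~\eqref{f3} by the conjunction of
\begin{gather*}
\Delta^\alpha_a\A\X\Bigl(\cell\to\Delta^\beta_b\A\G\bigl(\#\to
 (\X\cell)\U(\hK_ap\wedge\X(\cell\wedge\hK_bp))\bigr)\Bigr)\quad\text{and}\\
\Delta^\alpha_a\Delta^\beta_b\A\G(\hK_bp\to\hK_ap).
\end{gather*}
The result satisfies (T2), and (T1) with $\alpha<\beta$. Let $C(t,n)$ now mean
that $\hK_ap$ holds at time $n$ when $a$ adopts $\alpha$ at $t$. The truth of
$\hK_ap$ depends only on the changes of $a$, and that of $\hK_bp$ only on those
of $b$. Suppose that $t$ and $t+1$ are in the same row. The first formula at
$t$ and the second at $t+1$ give positions $n,n+1$ in each later row such that
$C(t,n)$ and $C(t+1,n+1)$. This was the only use of~\eqref{f3}, so a model
yields a winning strategy as before.

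For the converse, take the tree $D$ of Lemma~\ref{lem:red} and fresh initial
observations. For each pair $(y,t)$, with $y$ of depth $n$, add two chains that
end in $p$. For the first, put $u_m\sim_oy_m$ exactly when $(m,o)$ is in the
view up to $n$ of agent $a$ adopting $\alpha$ at $t$. For the second, use the
view of $b$ adopting $\beta$ at $t$. The view of $a$ with a change at $t$
contains $(t,o^\iota_a)$ and $(t,\alpha)$. So it is included in no view of $b$,
and in no view of $a$ with a change at another time. The same holds with the
agents exchanged. Hence~\eqref{eq:col} holds for both $\hK_ap$ and $\hK_bp$,
and the formula is satisfied.

\medskip
\emph{Without} (T2). Two alternative changes under one knowledge operator
behave like two agents with common knowledge, and we use a chain argument in
the style of Halpern and Vardi~\cite{HV89}. We reduce from the undecidable
problem of tiling $\N\times\N$ with a finite set of Wang tiles~\cite{Berger66}.
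Let $\mathit{Row}$ say that along every path each state carries exactly one
tile, consecutive tiles match horizontally, and exactly one of $e_0,e_1$ holds,
the same one throughout. For a colour $d$, let $\mathit{side}_{i,d}$ say that
either $e_i$ holds and the top colour is $d$, or $e_{1-i}$ holds and the bottom
colour is $d$. Consider
\[\K\bigl(\mathit{Row}\wedge\Delta^\alpha\A\G\,\xi_0\wedge\Delta^\beta\A\G\,\xi_1\bigr),
\qquad\text{where }\ \xi_i=\Bigl(\bigvee_d\K\,\mathit{side}_{i,d}\Bigr)\wedge(e_i\to\hK e_{1-i}).\]
This formula satisfies (T1) and (T3).

In a model of it, let $H$ be the set of histories that start in the
$o^\iota$-class of $s^\iota$. If $h\in H$ satisfies $e_i$, then $\xi_i$ gives
an equivalent history $h'$ that satisfies $e_{1-i}$. It lies in $H$, because
every view contains $(0,o^\iota)$. By $\xi_i$ at each prefix of $h$, the top
colours of $h$ are the bottom colours of $h'$. By iterating we tile infinite
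strips of every finite width, and compactness gives a tiling of $\N\times\N$.

Conversely, given a tiling, take states $(j,n)$ with transitions to $(j,n+1)$,
and initial state $(0,0)$. State $(j,n)$ carries $e_{j\bmod2}$ and the tile at
position $n$ of row $j$. The initial observation reveals $n$, observation
$\alpha$ reveals $(\lfloor j/2\rfloor,n)$, and $\beta$ reveals
$(\lceil j/2\rceil,n)$. This model satisfies the formula.
\end{proof}

\section{Conclusion and future work}

Observation change leaves model checking decidable, but it makes satisfiability
$\Game\Pi^0_3$-complete and rules out any arithmetical proof system for the
full logic. Decidability returns for tame formulas, and it is lost again if any
one of their three defining conditions is dropped.

Three questions about tame formulas remain. Our decision procedure is
nonelementary, and we have not determined the exact complexity. The models that
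it relies on are infinite, so it does not decide satisfiability over finite
models. Finally, we have allowed observations to be arbitrary equivalence
relations. When they stand for security levels or sets of sensors, one may wish
to prescribe inclusions between them. This creates further inclusions between
views, which Lemma~\ref{lem:views} does not cover.

\begin{thebibliography}{99}

\bibitem{BMMR18}
A.~Barri\`ere, B.~Maubert, A.~Murano, and S.~Rubin.
Changing observations in epistemic temporal logic.
arXiv:1805.06881, 2018. Extended abstract in \emph{KR}, pages 621--622, 2018.

\bibitem{BMMR19}
A.~Barri\`ere, B.~Maubert, A.~Murano, and S.~Rubin.
Reasoning about changes of observational power in logics of knowledge and time.
In \emph{AAMAS}, 2019.

\bibitem{Berger66}
R.~Berger. The undecidability of the domino problem.
\emph{Memoirs of the AMS}, 66, 1966.

\bibitem{Bra03}
J.~C. Bradfield. Fixpoints, games and the difference hierarchy.
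\emph{RAIRO Theoretical Informatics and Applications}, 37(1):1--15, 2003.

\bibitem{Davis64}
M.~Davis. Infinite games of perfect information.
In \emph{Advances in Game Theory}, pages 85--101. Princeton University Press, 1964.

\bibitem{Dima09}
C.~Dima. Revisiting satisfiability and model-checking for CTLK with synchrony
and perfect recall. In \emph{CLIMA IX}, pages 117--131, 2009.

\bibitem{FKTZ21}
M.~Fortin, L.~B. Kuijer, P.~Totzke, and M.~Zimmermann.
HyperLTL satisfiability is $\Sigma^1_1$-complete, HyperCTL$^*$ satisfiability
is $\Sigma^2_1$-complete. arXiv:2105.04176, 2021.

\bibitem{FLL13}
O.~Friedmann, M.~Lange, and M.~Latte.
Satisfiability games for branching-time logics. arXiv:1308.5165, 2013.

\bibitem{GKWZ03}
D.~M. Gabbay, A.~Kurucz, F.~Wolter, and M.~Zakharyaschev.
\emph{Many-Dimensional Modal Logics: Theory and Applications}. Elsevier, 2003.

\bibitem{HMV04}
J.~Y. Halpern, R.~van der Meyden, and M.~Y. Vardi.
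Complete axiomatizations for reasoning about knowledge and time.
\emph{SIAM J. Comput.}, 33(3):674--703, 2004.

\bibitem{HV89}
J.~Y. Halpern and M.~Y. Vardi.
The complexity of reasoning about knowledge and time. I. Lower bounds.
\emph{J. Comput. Syst. Sci.}, 38(1):195--237, 1989.

\bibitem{McN66}
R.~McNaughton. Testing and generating infinite sequences by a finite automaton.
\emph{Information and Control}, 9(5):521--530, 1966.

\bibitem{MW03}
R.~van der Meyden and K.~Wong.
Complete axiomatizations for reasoning about knowledge and branching time.
\emph{Studia Logica}, 75(1):93--123, 2003.

\bibitem{Mos09}
Y.~N. Moschovakis. \emph{Descriptive Set Theory}. AMS, second edition, 2009.

\bibitem{Rabin69}
M.~O. Rabin. Decidability of second-order theories and automata on infinite
trees. \emph{Trans. AMS}, 141:1--35, 1969.

\bibitem{VW94}
M.~Y. Vardi and P.~Wolper. Reasoning about infinite computations.
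\emph{Inf. Comput.}, 115(1):1--37, 1994.

\bibitem{Wal02}
I.~Walukiewicz. Monadic second-order logic on tree-like structures.
\emph{Theor. Comput. Sci.}, 275:311--346, 2002.

\bibitem{Welch15}
P.~D. Welch. $G_{\delta\sigma}$-games and generalized computation.
arXiv:1509.09135, 2015.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:forest}}\label{app:forest}

Given a model of $\Phi$, unfold it from every state and give each history its
true label. These trees are coherent. If $h\approx_vh'$ and $u\subseteq v$ is a
view up to time $m$, then $h_{\le m}\approx_uh'_{\le m}$. So these prefixes
satisfy the same claims $\K_b\chi$ with view $u$, which means that $h$ and $h'$
agree on $v$. The witnesses for $\hK_a$ in the model therefore make the trees a
witness forest.

\head{The model}
Conversely, take a witness forest. We build a tree $\mathcal C$ whose vertices
are disjoint copies of its trees. We start with a copy of a tree whose root
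claims $(\Phi,\emptyset)$. For each node $x$ of depth $n$ in a copy, and each
claim $(\hK_a\chi,r)$ at $x$, we add a new copy of a tree that contains a
witness $x'$, and we repeat this for the new copies. The corresponding edge of
$\mathcal C$ is the \emph{link} between $x$ and $x'$, with view
$v=\view_a(r,n)$. For each $(i,o)\in v$ we draw an undirected \emph{$o$-edge}
between $x_i$ and $x'_i$.

The states of the model are the nodes of all copies. Transitions go from parent
to child, valuations are read from the labels, and the initial state is the
root of the first copy. Two nodes are related by $\sim_o$ if they are connected
by $o$-edges. If the trees are finitely branching, this model is countable.

Related nodes have the same depth, and every view contains a pair for time $0$.
So a history that is equivalent to one starting at a root also starts at a
root. We identify such histories with their last nodes.

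\head{Equivalent nodes}
Let $y$ and $z$ have depth $m$, and suppose that $y\approx_uz$ for a view $u$
up to time $m$. We show that they have the same claims $(\K_b\chi,r)$ with
$\view_b(r,m)=u$.

Let $D_0,\dots,D_k$ be the simple path in $\mathcal C$ from the copy of $y$ to
that of $z$. Say that its $j$-th link joins $x^j\in D_{j-1}$ and
$\bar x^j\in D_j$, and has view $v_j$. Fix $(i,o)\in u$, and take a simple path
of $o$-edges from $y_i$ to $z_i$. Each link contributes at most one $o$-edge at
depth $i$, so this path uses no link twice. As $\mathcal C$ is a tree, it uses
exactly the links of $D_0,\dots,D_k$, in this order. If $k=0$, then $y_i=z_i$.
Otherwise $(i,o)\in v_j$ for all $j$, and
\[y_i=x^1_i,\qquad\bar x^j_i=x^{j+1}_i\ \text{ for }1\le j<k,\qquad\bar x^k_i=z_i .\]
Since $u$ contains a pair for time $m$, this applies with $i=m$. So $y=z$ if
$k=0$. If $k>0$, then $u\subseteq v_j$ for all $j$, and $x^j$ and $\bar x^j$
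agree on $v_j$. Hence $x^j_m$ and $\bar x^j_m$ have the same claims $\K_b\chi$
with view $u$, and so do $y$ and $z$.

\head{Claims are true}
We show by induction on $\chi$ that $x,r\models\chi$ whenever $x$ claims
$(\chi,r)$. Literals, Boolean connectives and changes follow from (L1)--(L3).
The cases of $\A\psi$ and $\E\psi$ follow from the path conditions, since
$\psi$ is positive in its maximal history subformulas and the paths that extend
$x$ are the branches through $x$. If $x$ claims $(\hK_a\chi,r)$, the node
linked to it for this claim is equivalent to $x$ for $a$ and claims $(\chi,r)$.
If $x$ claims $(\K_a\chi,r)$, then by the previous paragraph so does every node
equivalent to $x$ for $a$, and each of them claims $(\chi,r)$ by (L4). In
particular the initial state satisfies $\Phi$ with the empty record.\qed

\section{Proof of Lemma~\ref{lem:fix}}\label{app:fix}

A union of self-supporting sets is self-supporting, so there is a greatest one.

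Encode trees with domain $\N^*$ as binary trees, with directions ``first
child'' and ``next sibling''; the root has only the first direction. By Rabin's
theorem~\cite{Rabin69} we can compute a nondeterministic parity tree automaton
for the encodings of the trees in $\mathcal L$. For $W$ and $(j,w)$, consider
the following variant of its emptiness game. A position $(u,q)$ consists of an
automaton state $q$ and the word $u\in\Lambda^*$ of the parent of the current
node. The game starts with the empty word and the initial state. Eloise chooses
a letter $\ell$, a set $I\subseteq J$, possibly a mark, and a transition from
$q$ that reads these data. Her choice is allowed only if $(i,u\ell)\in W$ for
all $i\in I$, and if any mark that she chooses is $j$ and satisfies $u\ell=w$.
Abelard then chooses a direction, which determines the next state. The word
becomes $u\ell$ for the first child, and remains $u$ for the next sibling.
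Eloise loses if she has no allowed choice, and infinite plays are decided by
the parity condition.

Winning strategies of Eloise correspond to the trees required for $(j,w)$ in
the definition of a self-supporting set, together with accepting runs on them.
The arena consists of finitely many copies of the tree $\Lambda^*$, and its
moves are MSO-definable in this tree from the parameters $W$ and $w$. The
winning region of a parity game with a fixed set of priorities is
MSO-definable in its arena~\cite{Wal02}. Hence ``$W$ is self-supporting'' is an
MSO formula over $\Lambda^*$, with one set variable for each element of $J$.
The union of all self-supporting sets is then definable without parameters, and
MSO-definable subsets of $\Lambda^*$ are effectively
regular~\cite{Rabin69}.\qed

\end{document}
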